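# BCE-Consistent Marginals: A Short Proof for Three States and a Correction for More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Doval and Eilat (2023) asserts that information can rationalize an agent's action frequencies if and only if they satisfy one inequality for each state and one for each ordered pair of actions. That statement cannot be proved in full, because it fails for every number of states above three. I give a short, self-contained proof for at most three states and any finite action set. For any finite number of states, I prove a corrected statement whose inequalities are obtained from the payoffs by taking determinants. No correction by linear inequalities in the prior can be short in general: a problem with $n\ge3$ states and $n$ actions can require at least $n!$ of them.

## 1 Introduction

Bayes correlated equilibrium (BCE) describes the behavior that is optimal under some information structure (Bergemann and Morris, 2016). Its constraints concern the joint distribution of actions and states. An analyst who sees only the two marginals must instead decide whether some joint distribution with those marginals meets the constraints. If so, the marginals are called *BCE-consistent*. For a single agent with finitely many states and actions, Doval and Eilat (2023, Theorem 1) propose a test: an inequality for each state, and an inequality for each ordered pair of actions.

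These inequalities are necessary, but in general they are not sufficient. The theorem is therefore false as stated, and I do not prove it at that strength. Proposition 1 gives a counterexample with two actions and any number of states above three.

The main purpose of this paper is to give a simple proof for every size of the state space at which the theorem is true. Theorem 1 covers at most three states, with no restriction on the finite action set, the payoffs, or the marginals. The proof is a change of coordinates. Take two neighboring test directions as axes. Then the set of beliefs at which an action is optimal contains its own upper right corner, and so the two tests imply every test between them.

Section 4 turns to arbitrary finite state spaces. Theorem 2 restores the equivalence by using an explicit list of directions that depends only on the payoffs. Proposition 2 shows that any valid list must sometimes have at least $n!$ members, where $n\ge3$ is the number of states. None of the proofs relies on a cited result.

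**Related literature.** The closest paper is Doval, Eilat, Liu, and Zhou (2025). They confine the closed-form test for general payoffs to at most three states (their Theorem 2) and explain why larger state spaces generate new inequalities. They also give closed forms for several classes of payoffs, including all two-action problems. I thus claim no priority for the statement of Theorem 1 or for the need to restrict it.

Their route, as laid out in their Section 3, goes through a general characterization by normal fans. It uses the correspondence between the facets of a polytope and the rays of its normal fan, and the theorem that the normal fan of a Minkowski sum is the common refinement of the fans of the summands. Lower-dimensional sets of beliefs receive separate treatment. The proof of Theorem 1 below uses no faces, normal cones, or fans, and it treats points, segments, and polygons alike. For more states, the list in Theorem 2 is explicit where their general list is implicit, but it may contain directions that theirs omits as redundant. Rehbeck (2023) gives a different characterization, in terms of mixed deviations.

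The tools are classical. Observation 1 is the finite case of Strassen (1965, Theorem 3), and the plan of dividing the directions into regions with common maximizers is already in Doval and Eilat (2023). The corner argument is the planar case of an idea in Cottle and Veinott (1972): inequalities with at most one positive coefficient are preserved under coordinatewise maxima. Lemma 1 is Rockafellar's (1969) decomposition into elementary vectors. Theorem 2 adapts the use of edge directions in Gritzmann and Sturmfels (1993) and Onn and Rothblum (2004).

## 2 Model

**Decision problem:** The set of states $\Theta$ and the set of actions $A$ are finite, and $n=|\Theta|$. The agent's payoff is $u(a,\theta)$. Let $e_\theta\in\mathbb R^\Theta$ be the unit vector of state $\theta$, let $\mathbf 1$ be the vector of ones, and let $d_{a',a''}=u(a',\cdot)-u(a'',\cdot)$. Action $a$ is optimal on the compact convex set of beliefs

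$$\Delta^*(a)=\{\mu\in\Delta(\Theta): d_{a',a}\cdot\mu\le0\text{ for all }a'\in A\}.$$

**Given marginals:** The analyst knows $u$, a prior $\mu_0\in\Delta(\Theta)$, and an action distribution $\nu_0\in\Delta(A)$ with support $A_+$.

**Definition 1 (BCE-consistency).** The pair $(\mu_0,\nu_0)$ is *BCE-consistent* if some $\pi\in\Delta(A\times\Theta)$ has marginals $\nu_0$ and $\mu_0$ and is obedient:

$$\sum_{\theta\in\Theta}\pi(a,\theta)\,d_{a',a}(\theta)\le0\qquad\text{for all }a,a'\in A.\tag{O}$$

**Trivial cases:** Suppose $\Delta^*(a)$ is empty for some $a\in A_+$. Then the pair is not BCE-consistent, and the inequalities in Theorems 1 and 2 fail under the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. I therefore assume that these sets are nonempty. If $n=1$, they all equal $\{\mu_0\}$, so the pair is consistent and the inequalities in Theorem 1 hold. From now on, $n\ge2$.

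## 3 Three-state case

**Belief systems.** A *belief system* selects a belief $\mu_a\in\Delta^*(a)$ for each $a\in A_+$. Its *mean* is $\sum_{a\in A_+}\nu_0(a)\mu_a$. The set $M$ of all means is compact and convex. The substitution $\pi(a,\theta)=\nu_0(a)\mu_a(\theta)$ shows that $(\mu_0,\nu_0)$ is BCE-consistent exactly when $\mu_0\in M$.

Theorem 1 is the statement of Doval and Eilat (2023) with the hypothesis $n\le3$ added.

**Theorem 1 (At most three states).** *Let $n\le3$. Then $(\mu_0,\nu_0)$ is BCE-consistent if and only if*

$$\sum_{a\in A_+}\nu_0(a)\min_{\mu\in\Delta^*(a)}\mu(\theta)\le\mu_0(\theta)\qquad\text{for all }\theta\in\Theta,\tag{1}$$

$$\sum_{a\in A_+}\nu_0(a)\max_{\mu\in\Delta^*(a)}d_{a',a''}\cdot\mu\ \ge\ d_{a',a''}\cdot\mu_0\qquad\text{for all }a',a''\in A.\tag{2}$$

Appendix A.1 contains the proof. Here I set up the notation, which applies to every $n$, and describe the idea.

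**Directions.** Define the *slack* in direction $c\in\mathbb R^\Theta$ by

$$F(c)=\sum_{a\in A_+}\nu_0(a)\max_{\mu\in\Delta^*(a)}c\cdot\mu-c\cdot\mu_0=\max_{m\in M}c\cdot(m-\mu_0).$$

Let $H=\{\mu:\mathbf 1\cdot\mu=1\}$ and $V=\{x:\mathbf 1\cdot x=0\}$. Let $\hat c\in V$ be the vector obtained from $c$ by subtracting its average from each coordinate. On $H$, the functions $c\cdot\mu$ and $\hat c\cdot\mu$ differ by a constant, so $F(c)=F(\hat c)$. Put

$$C=\Big(\{-\hat e_\theta:\theta\in\Theta\}\cup\{\hat d_{a',a''}:a',a''\in A\}\Big)\setminus\{0\}.$$

The set $C$ plays two roles:

- Conditions (1) and (2) say exactly that $F\ge0$ on $C$.
- For $a\in A_+$, the set $\Delta^*(a)$ is cut out of $H$ by finitely many *constraints* $g\cdot\mu\le b$ with $g\in C$. These are $-e_\theta\cdot\mu\le0$ and $d_{a',a}\cdot\mu\le0$, rewritten using $-\hat e_\theta$ and $\hat d_{a',a}$. If $\hat d_{a',a}=0$, the inequality holds on all of $H$ because $\Delta^*(a)\neq\emptyset$, and it is dropped.

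**Observation 1.** *For every $n$, the pair $(\mu_0,\nu_0)$ is BCE-consistent if and only if $F\ge0$ on $V$.*

*Proof.* If $\mu_0\in M$, take $m=\mu_0$ in the definition of $F$. Otherwise, let $m^*$ be the point of $M$ nearest to $\mu_0$, and let $c=\mu_0-m^*\in V$. Every $m\in M$ satisfies $c\cdot(m-m^*)\le0$, or else a small step from $m^*$ toward $m$ would reduce the distance. Hence $F(c)=-c\cdot c<0$. ∎

To pass from finitely many directions to all of them, it suffices to find common maximizers. If each $\Delta^*(a)$, $a\in A_+$, contains a belief that maximizes all of $c_1,\dots,c_J$ at once, then

$$F\Big(\sum_j\lambda_jc_j\Big)=\sum_j\lambda_jF(c_j)\qquad\text{for all }\lambda_1,\dots,\lambda_J\ge0.\tag{3}$$

With three states, $V$ is a plane, and every direction lies between two neighbors in $C$. A constraint could force a trade-off between the two neighbors only if its own direction lay strictly between them. No constraint does, so (3) applies.

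### 3.1 Failure with four states

**Proposition 1.** *For every $n\ge4$, there is a two-action problem with $n$ states and a pair of full-support marginals that satisfies (1) and (2) but is not BCE-consistent.*

*Proof.* For $n=4$, let $\Theta=\{-2,-1,1,2\}$, $A=\{0,1\}$, and

$$u(a,\theta)=a\theta,\qquad \mu_0=\tfrac1{12}(1,1,9,1),\qquad\nu_0=(\tfrac12,\tfrac12).$$

Each $\Delta^*(a)$ contains two different point masses, so the left side of (1) is zero for every state. The expected state ranges over $[-2,0]$ on $\Delta^*(0)$ and over $[0,2]$ on $\Delta^*(1)$, and it equals $2/3$ at the prior. The two nontrivial instances of (2) thus read $1\ge2/3$ and $1\ge-2/3$.

However, every $\pi$ with these marginals satisfies

$$\sum_\theta\theta\,\pi(0,\theta)=\tfrac12+\sum_\theta(\theta-1)\,\pi(0,\theta)\ge\tfrac12-3\mu_0(-2)-2\mu_0(-1)=\tfrac1{12}>0.$$

This violates (O) for $a=0$ and $a'=1$.

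For $n>4$, replace state $1$ by $n-3$ copies that have the same payoffs and share its probability equally. The calculations are unchanged. ∎

**Remark 1 (The gap in the original proof).** The last step in Appendix A.1 of Doval and Eilat (2023) intersects normal cones, one for each action. Up to constants, each cone is generated by members of $C$, and $F$ is linear on the intersection. But when $\dim V\ge3$, the intersection need not itself be generated by members of $C$. Writing a direction as a nonnegative combination of members of $C$ then gives only "$\le$" in (3), which is no lower bound on its slack.

## 4 General case

**Cross products.** For $x_1,\dots,x_{n-2}\in V$, let $[x_1,\dots,x_{n-2}]$ be the vector whose $\theta$-coordinate is

$$\det(\mathbf 1,x_1,\dots,x_{n-2},e_\theta).$$

This vector is zero if the $x_i$ are linearly dependent. Otherwise, it spans the line in $V$ orthogonal to all of them. For a finite set $S\subset V$, define

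$$S^\times=\{\pm[s_1,\dots,s_{n-2}]:s_1,\dots,s_{n-2}\in S\}\setminus\{0\}.$$

Applying this operation twice to $C$ gives a finite set $C^{\times\times}$ that depends on neither marginal.

**Theorem 2 (Finitely many states).** *For every $n\ge2$, the pair $(\mu_0,\nu_0)$ is BCE-consistent if and only if*

$$\sum_{a\in A_+}\nu_0(a)\max_{\mu\in\Delta^*(a)}c\cdot\mu\ \ge\ c\cdot\mu_0\qquad\text{for all }c\in C^{\times\times}.$$

Appendix A.2 gives the proof, which applies one decomposition twice. Any move within $\Delta^*(a)$ splits into feasible moves along members of $C^\times$. Any direction $c$ splits into members of $C^{\times\times}$, none of which increases along such a move unless $c$ does. These pieces inherit the maximizers of $c$, so (3) applies again.

When $n=3$, the bracket is a scaled quarter turn, and $C^{\times\times}$ is $C\cup(-C)$ up to scale. Theorem 2 then gives (1), (2), and three upper bounds on the prior that Theorem 1 shows to be redundant.

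In the four-state example of Proposition 1, Theorem 2 supplies the missing inequality. Up to scale, $C^\times$ contains $(0,0,1,-1)$, which is orthogonal to $e_{-2}$ and $e_{-1}$, and $(2,-3,1,0)$, which is orthogonal to $e_2$ and $d_{1,0}$. The vector $c=(-2,-1,1,1)$ is orthogonal to both, so a positive multiple of $\hat c$ lies in $C^{\times\times}$. Its slack is $F(c)=\frac12\cdot0+\frac12\cdot1-\frac7{12}<0$.

### 4.1 How many inequalities are needed?

The list in Theorem 2 can be much longer than (1) and (2). Long lists are unavoidable even for an agent who just wants to guess the state.

**Proposition 2 (Guessing the state).** *Let $n\ge3$ and $A=\Theta=\{1,\dots,n\}$. Let $u(a,\theta)$ equal $1$ if $a=\theta$ and $0$ otherwise, and let $\nu_0$ be uniform. Suppose that a finite system of inequalities $g\cdot\mu_0\le b$ holds at $\mu_0\in\Delta(\Theta)$ exactly when $(\mu_0,\nu_0)$ is BCE-consistent. Then the system has at least $n!$ members.*

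Appendix A.3 proves this by finding a separate inequality for each strict ranking of the states. In this problem, (1) and (2) supply only $n^2$ nontrivial inequalities, and $n^2<n!$ for $n\ge4$. The bound concerns inequalities in the prior alone. With $\pi$ as an auxiliary variable, Definition 1 remains a linear feasibility problem of polynomial size.

## A Omitted proofs

### A.1 Proof of Theorem 1

By Observation 1, it suffices to show that $F\ge0$ on $C$ implies $F(c)\ge0$ for every $c\in V$. If $n=2$, then $c$ is a nonnegative multiple of one of the two vectors $-\hat e_\theta$, and the claim follows.

Let $n=3$. The rays through the members of $C$ divide the plane $V$ into sectors. Each has angle at most $120^\circ$, since the three vectors $-\hat e_\theta$ are $120^\circ$ apart. Thus $c=\alpha p+\beta q$, where $\alpha,\beta\ge0$ and $p,q\in C$ are linearly independent vectors that bound a sector.

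Use $x=p\cdot\mu$ and $y=q\cdot\mu$ as coordinates on $H$, and fix $a\in A_+$. A constraint of $\Delta^*(a)$ with direction $g=sp+tq$ reads $sx+ty\le b$. No member of $C$ lies strictly inside the sector, so $s\le0$ or $t\le0$.

Let $(\bar x,y')$ maximize $x$ on $\Delta^*(a)$, and let $(x',\bar y)$ maximize $y$. The corner $(\bar x,\bar y)$ satisfies every constraint:

$$s\bar x+t\bar y\le s\bar x+ty'\le b\quad\text{if }t\le0,\qquad\qquad s\bar x+t\bar y\le sx'+t\bar y\le b\quad\text{if }s\le0.$$

So it belongs to $\Delta^*(a)$, where it maximizes both $p$ and $q$. By (3), $F(c)=\alpha F(p)+\beta F(q)\ge0$. ∎

### A.2 Proof of Theorem 2

**Preliminaries.** Say that $y$ *conforms to $x$ on $S$* if, for every $s\in S$, the number $s\cdot y$ is zero or has the same strict sign as $s\cdot x$. This relation is transitive, and it implies that $s\cdot y\le0$ whenever $s\cdot x\le0$.

**Lemma 1 (Rockafellar, 1969).** *Let $S\subset V$ be finite and span $V$. Every $x\in V$ is a nonnegative combination of members of $S^\times$ that conform to $x$ on $S$. In particular, $S^\times$ spans $V$.*

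*Proof.* Induct on the number of $s\in S$ with $s\cdot x\ne0$. If there are none, then $x=0$ is the empty combination. Otherwise, consider the subspace

$$L=\{z\in V: s\cdot z=0\text{ for all }s\in S\text{ with }s\cdot x=0\},$$

which contains $x$. If $L$ is a line, then $x$ is orthogonal to $n-2$ independent members of $S$, so it is a positive multiple of a member of $S^\times$.

If $L$ is not a line, take $z\in L$ that is not a multiple of $x$. Let $r$ and $R$ be the smallest and largest values of $(s\cdot z)/(s\cdot x)$ over $s\in S$ with $s\cdot x\ne0$. Then $r<R$, since otherwise $z-rx$ would be a nonzero vector of $V$ orthogonal to $S$. Both $z-rx$ and $Rx-z$ conform to $x$ on $S$, and each is orthogonal to strictly more members of $S$ than $x$ is. Their sum is $(R-r)x$, so applying the induction hypothesis to each completes the proof. ∎

*Proof of Theorem 2.* By Observation 1, it suffices to show that $F\ge0$ on $C^{\times\times}$ implies $F(c)\ge0$ for every $c\in V$. The set $C$ spans $V$ because it contains every $-\hat e_\theta$, so $C^\times$ also spans $V$. By Lemma 1,

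$$c=\sum_j\lambda_jc_j,$$

where $\lambda_j\ge0$ and each $c_j\in C^{\times\times}$ conforms to $c$ on $C^\times$.

Fix $a\in A_+$, let $\mu_a$ maximize $c$ on $\Delta^*(a)$, and take any $\mu\in\Delta^*(a)$. By Lemma 1 again,

$$\mu-\mu_a=\sum_k\kappa_ky_k,$$

where $\kappa_k\ge0$ and each $y_k\in C^\times$ conforms to $\mu-\mu_a$ on $C$.

If a constraint of $\Delta^*(a)$ with direction $g$ binds at $\mu_a$, then $g\cdot(\mu-\mu_a)\le0$, and so $g\cdot y_k\le0$. Hence $\mu_a+\varepsilon y_k\in\Delta^*(a)$ for small $\varepsilon>0$. Optimality of $\mu_a$ gives $c\cdot y_k\le0$, and conformity then gives $c_j\cdot y_k\le0$. Summing with weights $\kappa_k$ yields $c_j\cdot(\mu-\mu_a)\le0$.

Thus $\mu_a$ maximizes every $c_j$ on $\Delta^*(a)$. By (3), $F(c)=\sum_j\lambda_jF(c_j)\ge0$. ∎

### A.3 Proof of Proposition 2

**Preliminaries.** Here $\Delta^*(k)$ consists of the beliefs with $\mu(k)\ge\mu(j)$ for all $j$. Let $v_k$ be uniform on $\{1,\dots,k\}$. For $k\ge3$, let $w_k$ be uniform on $\{1,\dots,k\}\setminus\{k-1\}$. Both belong to $\Delta^*(k)$.

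Since $kv_k=(k-1)w_k+e_{k-1}$, a vector $g$ satisfies $g\cdot v_k=g\cdot w_k$ if and only if $g\cdot v_k=g(k-1)$, that is,

$$g(k-1)-g(k)=\sum_{j<k-1}\big(g(j)-g(k-1)\big).\tag{4}$$

Equations (4) for $k=3,\dots,n$ determine $g$ from $g(1)$ and $g(2)$. By induction, the solution is constant if $g(1)=g(2)$, and strictly decreasing if $g(1)>g(2)$.

*Proof of Proposition 2.* Let $c$ be the solution with $c(1)=1$ and $c(2)=0$. Consider the belief system

$$\mu_1=v_1,\qquad\mu_2=v_2,\qquad\mu_k=\tfrac12(v_k+w_k)\quad(k\ge3).$$

Each $\mu_k$ maximizes $c$ on $\Delta^*(k)$. For $k=1$, this holds because $c(1)$ is the largest coordinate. For $k=2$, every $\mu\in\Delta^*(2)$ has $c\cdot\mu\le\mu(1)\le\frac12=c\cdot v_2$. For $k\ge3$, every $\mu\in\Delta^*(k)$ has

$$c\cdot\mu-c(k-1)=\sum_j\big(c(j)-c(k-1)\big)\mu(j)\le\mu(k)\sum_{j\le k}\big(c(j)-c(k-1)\big)=0,$$

with equality at $v_k$ and $w_k$.

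The mean $m$ of this belief system therefore maximizes $c$ on $M$. It has full support because $\mu_n$ does. For all small $\varepsilon>0$, the point $m+\varepsilon\hat c$ is thus a prior outside $M$. Since the system of inequalities is finite, one member $g\cdot\mu\le b$ fails at these points along a sequence $\varepsilon\downarrow0$. That member holds on $M$, so $g\cdot m=b$ and $g\cdot\hat c>0$. In particular, $g$ is not constant, and $m$ maximizes $g$ on $M$.

It follows that each $\mu_k$ maximizes $g$ on $\Delta^*(k)$. For $k\ge3$, the belief $\mu_k$ is the midpoint of $v_k$ and $w_k$, so $g\cdot v_k=g\cdot w_k$ and $g$ solves (4). Moreover, $v_2\in\Delta^*(1)$ gives $g(1)\ge g(2)$. As $g$ is not constant, it is strictly decreasing.

The set $M$ is invariant under permutations of the states. Hence, for each of the $n!$ orderings of the states, the system contains an inequality whose coefficients are strictly decreasing in that ordering. These inequalities are distinct. ∎
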